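# Compositions and convex combinations of firmly nonexpansive mappings have fixed points independently of one another, up to lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every mapping built by compositions and convex combinations from finitely many asymptotically regular firmly nonexpansive mappings has approximate fixed points. We ask which collections of these mappings can be exactly the ones with true fixed points. Each mapping is encoded by a labelled Markov chain. In an infinite-dimensional Hilbert space, the possible collections turn out to be precisely the $F_\sigma$ classes that are invariant under lumping of chains. For projectors there is exactly one further invariance, a rescaling of rows. The proofs use the Brezis–Haraux theorem and compact convex sets whose support points are linearly independent. We also find the least dimensions in which all patterns of orders, and all patterns of weights, occur.

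**2020 Mathematics Subject Classification:** Primary 47H09, 47H10; Secondary 47H05, 60J10, 90C25.

**Keywords:** Composition, convex combination, firmly nonexpansive mapping, fixed point, lumping, projector, proximal mapping.

## 1 Introduction and Standing Assumptions

In what follows,
$$\boxed{X\text{ denotes a real Hilbert space},\quad m\ge 2,\quad I:=\{1,\dots,m\},}\tag{1}$$
and
$$\boxed{T_i=(\mathrm{Id}+A_i)^{-1}\ \ (i\in I),\quad\text{with }A_i\text{ maximally monotone and }0\in\overline{\operatorname{ran}}\,A_i.}\tag{2}$$
Equivalently, each $T_i$ is firmly nonexpansive and *asymptotically regular*, i.e., $T_i^nx-T_i^{n+1}x\to0$ for all $x$ [5, Corollary 4.4]. We call such a tuple $(T_i)$ *admissible*. The projector $P_C$ onto a nonempty closed convex set satisfies (2). So does the proximal mapping of any proper lower semicontinuous convex function $f$ (written $f\in\Gamma_0(X)$) that is bounded below, since then $0\in\operatorname{dom}f^*\subseteq\overline{\operatorname{ran}}\,\partial f$. Standard notation and facts are taken from [4].

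Extending [2], Bauschke, Martín-Márquez, Moffat and Wang [5] proved that compositions and convex combinations of the $T_i$ are asymptotically regular. By Bauschke and Moursi [6], this persists when the two operations are nested. The iterates of such a mapping converge weakly if it has a fixed point, and their norms tend to infinity otherwise [9]. In [5, Remarks 3.4 and 5.7], one and the same example shows that a composition and a convex combination may lack fixed points. This raises the question of how such failures are related.

*Our goal is to find all relations that govern which compositions and convex combinations of one admissible tuple have fixed points.*

Some relations are known. Existence is unaffected by a cyclic shift of a composition, and for two projectors it amounts to attainment of the distance between the sets [10]; see [3] for sufficient conditions with more sets. In the other direction, De Pierro [11] observed that existence may depend on the order. Baillon, Combettes and Cominetti [1, Examples 2.4–2.6] showed that it may differ between a composition, its under-relaxed versions, and the average. The closest result known to us, which we quote from memory and do not use, is due to Komisarski and Paszkiewicz [13]. It says that, for at least three sets in dimension at least three, the parameters for which the cyclic composition of relaxed projectors has a fixed point can form any $F_\sigma$ subset of $[0,1]$ containing $0$.

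These results concern a few mappings or a one-parameter family. Our main result (Theorem 4.5) treats all nested compositions and convex combinations at once and gives the complete list of relations. Theorem 4.8 is a Euclidean version. Theorems 5.1 and 6.1 determine the least dimension in which every pattern occurs for the two families studied in [5]:

| | firmly nonexpansive mappings | projectors ($m\ge3$) |
|---|---|---|
| compositions | $2$ | $3$ |
| convex combinations | $m$ | $m+1$ |

Our framework comes from the proofs in [5], which use a cyclic shift for compositions and an averaging operator for convex combinations. Both are stochastic matrices acting on a product space. We therefore define a *scheme* to be
$$\boxed{G=(V,\ell,W):\quad V\ne\varnothing\text{ finite},\quad \ell\colon V\to I,\quad W\in\mathbb R^{V\times V}\text{ row-stochastic and irreducible}.}\tag{3}$$
We call $\ell(v)$ the *label* of the vertex $v$, put $M:=\mathrm{Id}-W$, and identify schemes that differ only in the names of their vertices. A *solution* of $G$ is a vector $\mathbf x\in X^V$ such that
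$$\boxed{(\forall v\in V)\quad x_v=T_{\ell(v)}\Big(\sum_{w}W_{vw}x_w\Big).}\tag{4}$$
Equivalently, the *displacements* $u_v:=-\sum_wM_{vw}x_w$ satisfy $u_v\in A_{\ell(v)}x_v$. If a solution exists, then $G$ is *solvable*.

**Example 1.1.** Let $S$ be built from $\mathrm{Id},T_1,\dots,T_m$ by finitely many compositions and convex combinations with positive weights. Let $V$, assumed nonempty, be the set of occurrences of the $T_i$. When $Sy$ is evaluated, the input of each occurrence is a fixed convex combination of $y$ and earlier outputs $x_w$, and $Sy=\alpha y+\sum_w\beta_wx_w$ with $\alpha<1$. Substituting $y=\sum_w\beta_wx_w/(1-\alpha)$ gives a system (4) that is solvable if and only if $\operatorname{Fix}S\neq\varnothing$. Its matrix is irreducible, because every occurrence depends on $y$ and $Sy$ depends on every occurrence.

For $T_{i_n}\cdots T_{i_1}$ the system is $x_v=T_{i_v}x_{v-1}$, with indices modulo $n$. For $\sum_i\lambda_iT_i$ we get $V=I$ and $W_{ij}=\lambda_j$; a fixed point $y$ corresponds to $x_i=T_iy$ and $u_i=y-T_iy$.

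**Definition 1.2.** A *scaled lumping* of $G$ onto $G'=(V',\ell',W')$ is a surjection $q\colon V\to V'$ with $\ell'\circ q=\ell$ such that, for some numbers $\rho_v>0$,
$$(\forall v\in V)(\forall w'\in V')\quad\sum_{w\in q^{-1}(w')}M_{vw}=\rho_vM'_{q(v)w'}.\tag{5}$$
It is a *lumping* if (5) holds with all $\rho_v=1$. We write $G\sim G'$ if $G$ and $G'$ have lumpings onto a common scheme, and $G\approx G'$ if they have scaled lumpings onto a common scheme.

A class $\mathcal S$ of schemes is *invariant* under (scaled) lumpings if $G\in\mathcal S\Leftrightarrow G'\in\mathcal S$ whenever $G$ has a (scaled) lumping onto $G'$. It is an *$F_\sigma$ class* if $\{W\mid(V,\ell,W)\in\mathcal S\}$ is an $F_\sigma$ subset of $\mathbb R^{V\times V}$ for every $(V,\ell)$.

Lumping is the classical notion of Kemeny and Snell [12], and $\sim$ is the probabilistic bisimilarity of Larsen and Skou [14]. Its connection with formal fixed point expressions is familiar in process algebra [16].

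## 2 Properties of Schemes

This section establishes the necessary conditions. A monotone operator $B$ is called *rectangular* if $\sup_{(z,z^*)\in\operatorname{gr}B}\langle x-z,z^*-y^*\rangle<+\infty$ for all $x\in\operatorname{dom}B$ and $y^*\in\operatorname{ran}B$.

**Fact 2.1 (Brezis–Haraux).** (See [8] or [4, Theorem 24.20].) *Let $A,B$ be monotone, with $B$ rectangular, $\operatorname{dom}A\subseteq\operatorname{dom}B$, and $A+B$ maximally monotone. Then $\operatorname{ran}(A+B)$ and $\operatorname{ran}A+\operatorname{ran}B$ have the same closure and the same interior.*

Given a scheme $G$, let $\pi$ be the stationary distribution of $W$, which is strictly positive. Let $\mathbf Y$ be $X^V$ with the inner product $\sum_v\pi_v\langle x_v,y_v\rangle$. The matrices $W$ and $M$ induce operators $\mathbf W$ and $\mathbf M$ on $\mathbf Y$. We write $\mathbf T$ and $\mathbf A$ for the Cartesian products of the $T_{\ell(v)}$ and of the $A_{\ell(v)}$. The solutions of $G$ are then the fixed points of $\mathbf{TW}$, that is, the zeros of $\mathbf A+\mathbf M$.

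By Jensen's inequality, $\mathbf W$ is nonexpansive. Equivalently,
$$\langle\mathbf x,\mathbf{Mx}\rangle\ge\tfrac12\|\mathbf{Mx}\|^2.\tag{6}$$
It follows that $\langle\mathbf x-\mathbf z,\mathbf{Mz}-\mathbf{My}\rangle\le\frac12\|\mathbf x-\mathbf y\|^2$, so $\mathbf M$ is rectangular. As $\mathbf M$ is continuous and everywhere defined, $\mathbf A+\mathbf M$ is maximally monotone. Thus Fact 2.1 applies, just as in [5].

**Proposition 2.2.** *Every scheme $G$ has the following properties.*

1. *If each $A_i$ is surjective, then $G$ is solvable.*
2. *All solutions have the same displacements, and $\sum_v\pi_vu_v=0$.*
3. *If $\dim X<\infty$ and $G$ is not solvable, then there is $e\ne0$ such that $\langle e,u\rangle\le0$ for all $i\in\ell(V)$ and $u\in\operatorname{ran}A_i$. If moreover $T_i=P_{C_i}$, then $C_i+\mathbb R_+e\subseteq C_i$ for these $i$.*

*Proof.* (1): By Fact 2.1, $\operatorname{ran}(\mathbf A+\mathbf M)=\mathbf Y$.

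(2): For solutions $\mathbf x$ and $\mathbf y$, monotonicity of $\mathbf A$ gives $\langle\mathbf x-\mathbf y,\mathbf M(\mathbf x-\mathbf y)\rangle\le0$. Hence $\mathbf{Mx}=\mathbf{My}$ by (6). The second claim follows from $\pi M=0$.

(3): In finite dimensions, the closure of the range of a maximally monotone operator is convex and its interior lies in the range [15, Theorem 12.41]. By separation and Fact 2.1, there is $\mathbf e\neq\mathbf0$ with $\langle\mathbf e,\cdot\rangle\le0$ on $\operatorname{ran}\mathbf A+\operatorname{ran}\mathbf M$. Then $\mathbf e\perp\operatorname{ran}\mathbf M$, so $\mathbf{Me}=\mathbf0$ by (6). Irreducibility yields $\mathbf e=(e,\dots,e)$. Thus $\sum_v\pi_v\langle e,a_v\rangle\le0$ whenever $a_v\in\operatorname{ran}A_{\ell(v)}$. By assumption (2), we may let all but one of the $a_v$ tend to $0$.

In the projector case, take $c\in C_i$ and $t\ge0$, and put $p:=P_{C_i}(c+te)$ and $u:=c+te-p\in A_ip$. Then $\|u\|^2=\langle u,c-p\rangle+t\langle u,e\rangle\le0$. ∎

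**Theorem 2.3.** *The solvable schemes form an $F_\sigma$ class that is invariant under lumpings. If all $T_i$ are projectors, this class is invariant under scaled lumpings.*

*Proof.* Fix $(V,\ell)$. The irreducible matrices are relatively open among the stochastic ones, so they form a countable union of compact sets $\mathcal K$. It suffices to show that the $W\in\mathcal K$ admitting a solution with $\max_v\|x_v\|\le n$ form a closed set. Let $W_k\to W$, with such solutions $\mathbf x_k$. In the space $\mathbf Y$ belonging to $W$,
$$\|\mathbf x_k-\mathbf{TWx}_k\|\le\|(\mathbf W_k-\mathbf W)\mathbf x_k\|\to0.$$
By the demiclosedness principle [4, Corollary 4.18], every weak cluster point of $(\mathbf x_k)$ is a solution for $W$, and it obeys the same bound.

Let $q$ be a lumping of $G$ onto $G'$. Then $\mathbf{TW}(\mathbf x'\circ q)=(\mathbf T'\mathbf W'\mathbf x')\circ q$ for all $\mathbf x'\in X^{V'}$. Hence the closed subspace $\mathbf L:=\{\mathbf x'\circ q\mid \mathbf x'\in X^{V'}\}$ is invariant under $\mathbf{TW}$, and $G'$ is solvable if and only if $G$ has a solution in $\mathbf L$. Let $\mathbf x$ be any solution of $G$, and let $\mathbf p:=P_{\mathbf L}\mathbf x$. Then $\mathbf{TWp}\in\mathbf L$ and $\|\mathbf{TWp}-\mathbf x\|\le\|\mathbf p-\mathbf x\|$. Therefore $\mathbf{TWp}=\mathbf p$.

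For projectors the values of $A_i$ are cones, so multiplying rows of $M$ by positive numbers does not change the solutions. Given (5), put $\theta:=\min\{1,\min_v\rho_v\}$. Multiply row $v$ of $M$ by $\theta/\rho_v$, and multiply $M'$ by $\theta$. This produces two schemes between which $q$ is a lumping. ∎

**Remark 2.4.** Call $G$ *reduced* if for every $v$ there is $w$ with $W_{vw}>0$ and $\ell(w)\ne\ell(v)$. This is a relatively open condition on $W$, and it is invariant under scaled lumpings.

For projectors it suffices to study reduced schemes. Indeed, suppose that $v$ violates the condition and $|V|\ge2$. The point projected at $v$ already lies in $C_{\ell(v)}$, so the equation at $v$ says that $x_v=\sum_{w\neq v}W_{vw}x_w/(1-W_{vv})$. Substitution eliminates $v$. Repeating this step, which does not depend on the sets, we reach either a reduced scheme or a single vertex. The latter is always solvable.

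## 3 Lifting

We now show how one extra coordinate can destroy selected solutions. Letting solutions escape along a common recession direction is the mechanism behind the examples in [1, 11], and we claim no novelty for that idea.

Let $H$ be a real Hilbert space. In this section, functions in $\Gamma_0$ are assumed to be bounded below, and a solution "for $(f_i)$" means a solution for their proximal mappings.

**Definition 3.1.** A *lift* of $f\in\Gamma_0(H)$ is a function $\hat f\in\Gamma_0(H\times\mathbb R)$ that is nonincreasing in its last variable and satisfies $\hat f^*(\cdot,0)=f^*$. Its *contact set* is
$$D:=\{x\in\operatorname{dom}f\mid(\exists t)\ \hat f(x,t)=f(x)\}.$$
A point $z$ is *exposed* for $f$ if $(\partial f)^{-1}(u)=\{z\}\neq\operatorname{dom}f$ for some $u\in H$.

For example, let $C\subseteq H\times\mathbb R$ be nonempty, closed and convex, with recession direction $(0,1)$, and let $D$ be its image in $H$. Then the indicator function $\iota_C$ is a lift of $\iota_{\overline D}$, with contact set $D$.

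**Proposition 3.2.** *Let $G$ be a scheme. For $i\in\ell(V)$, let $\hat f_i$ be a lift of $f_i$ with contact set $D_i$. Then $G$ is solvable for $(\hat f_i)$ if and only if it has a solution for $(f_i)$ with $x_v\in D_{\ell(v)}$ for all $v$.*

*Proof.* Any lift satisfies $\hat f(x,t)\ge\sup_u(\langle x,u\rangle-f^*(u))=f(x)$. The equality case of the Fenchel–Young inequality therefore gives
$$(u,0)\in\partial\hat f(x,t)\quad\Longleftrightarrow\quad u\in\partial f(x)\ \text{ and }\ \hat f(x,t)=f(x).\tag{7}$$
Let $(x_v,t_v)_v$ be a solution for $(\hat f_i)$, with displacements $(u_v,s_v)$. Since lifts are nonincreasing in $t$, we have $s_v\le0$. Proposition 2.2(2) forces every $s_v$ to vanish, and (7) applies.

Conversely, let $\mathbf x$ be a solution for $(f_i)$ with $x_v\in D_{\ell(v)}$. For large $t$ we have $\hat f_{\ell(v)}(x_v,t)=f_{\ell(v)}(x_v)$ for all $v$. By (7), $(x_v,t)_v$ is a solution for $(\hat f_i)$. ∎

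**Proposition 3.3.** *Let $f\in\Gamma_0(H)$, and let $E\subseteq\operatorname{dom}f$ be $\sigma$-compact. Then $f$ has a lift whose contact set contains $E$ but no exposed point outside $E$. If $f$ is an indicator function, the lift can be chosen to be one too.*

*Proof.* Write $E=\bigcup_{n\ge1}E_n$ with increasing compact sets $E_n$. Let $g_n$ equal $f$ on $E_n$ and $f+1/n$ elsewhere. If $f=\iota_K$, use instead
$$g_n:=\iota_{E_n\cup K_n},\qquad K_n:=(1-\tfrac1n)K+\tfrac1nc,$$
where $c$ is the midpoint of two distinct points of $K$, or the only point of $K$. Note that $c$ is not exposed. In both cases $g_1\ge g_2\ge\dots\ge f$ and $\sup_ng_n^*=f^*$.

Put $g(x,t):=g_{\lfloor t\rfloor}(x)$ for $t\ge1$ and $g(x,t):=+\infty$ for $t<1$. Let $\hat f:=g^{**}$, which is an indicator function if $g$ is. Then $\hat f\in\Gamma_0(H\times\mathbb R)$ and $\hat f^*(\cdot,0)=f^*$. Every affine minorant of $g$ is nonincreasing in $t$, so $\hat f$ is a lift. For $x\in E_n$ we have $f(x)\le\hat f(x,n)\le g_n(x)=f(x)$. Hence the contact set contains $E$.

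Now let $z\notin E$ be exposed by $u$, and put $a(x):=f(z)+\langle u,x-z\rangle$. The function $f-a$ is nonnegative and lower semicontinuous, and it vanishes only at $z$. So it is bounded away from $0$ on $E_n$. Off $E_n$ we have $g_n-a\ge1/n$ in the first case, and $g_n-a\ge\langle u,z-c\rangle/n>0$ in the second. Thus $\delta_n:=\inf(g_n-a)>0$. Considering $t\le n$ and $t>n$ separately, we find that
$$g(x,t)\ge a(x)+\delta_n(1-t/n)\quad\text{for all }(x,t).$$
The same inequality holds for $\hat f$, so $\hat f(z,t)>f(z)$ whenever $t<n$. As $n$ is arbitrary, $z$ is not in the contact set. ∎

Given a solution $\mathbf x$, we call $(\ell(v),x_v)\in I\times H$ the *state* of the vertex $v$. The state is *exposed* if $x_v$ is exposed for $f_{\ell(v)}$.

**Corollary 3.4.** *Let $f_i\in\Gamma_0(H)$, and suppose that all sets $\operatorname{dom}\partial f_i$ lie in a $\sigma$-compact set $B$. Let $\mathcal S$ be an $F_\sigma$ class of schemes that are solvable for $(f_i)$. Then there are lifts $\hat f_i$, which are indicator functions if the $f_i$ are, with the following properties.*

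1. *Every member of $\mathcal S$ is solvable for $(\hat f_i)$.*
2. *A scheme is not solvable for $(\hat f_i)$ if each of its solutions for $(f_i)$ has an exposed state that occurs in no solution of a member of $\mathcal S$.*

*Proof.* Let $E_i$ be the set of $z$ such that $(i,z)$ is a state of a solution of a member of $\mathcal S$. For fixed $(V,\ell)$, the matrices belonging to $\mathcal S$ form a $\sigma$-compact set $\mathcal W$. The pairs $(W,\mathbf x)$ satisfying (4) form a relatively closed subset of $\mathcal W\times B^V$, hence a $\sigma$-compact set. There are countably many $(V,\ell)$, so $E_i$ is $\sigma$-compact. Now use Propositions 3.3 and 3.2. ∎

**Remark 3.5.** Replacing each $T_i$ by $T_i\times\mathrm{Id}$ on a larger Hilbert space does not change the solvable schemes. It also preserves admissibility, proximal mappings and projectors. Our examples therefore extend to all larger dimensions.

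## 4 Classification

In view of Corollary 3.4, we need functions for which inequivalent schemes never share a state. Linear independence guarantees this.

**Proposition 4.1.** *Let $Z$ and $Z'$ be the sets of states of solutions of $G$ and $G'$. Suppose that $Z\cap Z'\ne\varnothing$ and that*

- (a) *the family $(z)_{(i,z)\in Z\cup Z'}$ is linearly independent;*
- (b) *any two vertices, from either scheme, that have the same state have the same displacement.*

*Then $G\sim G'$. If the displacements in (b) are merely positive multiples of one another, then $G\approx G'$.*

*Proof.* For a vertex $v$ of $G$ and $\eta\in Z\cup Z'$, let $r_v(\eta)$ be the sum of $M_{vw}$ over the vertices $w$ of $G$ with state $\eta$. Define $r_v$ in the same way for vertices of $G'$. Then
$$-u_v=\sum_{(i,z)\in Z\cup Z'}r_v(i,z)\,z.\tag{8}$$
For each state $\zeta$ choose one vertex with that state, and let its vector $r$ be row $\zeta$ of a matrix $N$. Then $\mathrm{Id}-N$ is row-stochastic. By (a), (b) and (8), every vertex $v$ with state $\zeta$ satisfies $r_v=\rho_vN_{\zeta\,\cdot}$, where $\rho_v=1$ in the first case and $\rho_v>0$ in the second.

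Let $v\in V$ have state $\zeta$, and let $\eta\neq\zeta$. Then $N_{\zeta\eta}<0$ if and only if $W_{vw}>0$ for some $w$ with state $\eta$. Since $W$ is irreducible, the states that the chain $\mathrm{Id}-N$ can reach from any $\zeta\in Z$ are exactly those of $Z$. The same holds for $Z'$. As $Z$ and $Z'$ meet, they coincide, and $\mathrm{Id}-N$ is irreducible. Labelling $(i,z)$ by $i$, we obtain a scheme on $Z$. The two maps sending a vertex to its state are the required (scaled) lumpings. ∎

In the next two results, $H$ is separable and infinite-dimensional. The first uses a standard rescaling argument.

**Proposition 4.2.** *There are vectors $e_{i,k}=c_{i,k}\omega_{i,k}$ ($i\in I$, $k\ge0$), with $\|\omega_{i,k}\|=1$, $c_{i,k}>0$ and $\sum c_{i,k}<\infty$, such that:*

1. *for each $i$, the set $\{\omega_{i,k}\mid k\ge1\}$ is dense in the unit sphere;*
2. *if $(b_{i,k})$ is bounded and $\sum b_{i,k}e_{i,k}=0$, then all $b_{i,k}=0$.*

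*Proof.* Enumerate the pairs $(i,k)$ by $n=1,2,\dots$. Finite-dimensional subspaces meet the sphere in nowhere dense sets, so we can choose linearly independent unit vectors $\omega_n$ satisfying (1). Put $c_1:=1$ and, recursively,
$$s_n:=\min\Big\{\Big\|\sum_{j\le n}b_je_j\Big\|\ \Big|\ \max_{j\le n}|b_j|=1\Big\}>0,\qquad c_{n+1}:=2^{-n}s_n.$$
The sequence $(s_n)$ is nonincreasing, so $\sum_{j>n}c_j\le2^{1-n}s_n$. If $\sum b_je_j=0$, it follows that $\max_{j\le n}|b_j|\le2^{1-n}\sup_j|b_j|$ for every $n$. This gives (2). ∎

Writing $t_+:=\max\{t,0\}$, we define
$$h_i(u):=\sum_{k\ge1}c_{i,k}\exp\langle\omega_{i,k},u\rangle,\qquad K_i:=\Big\{e_{i,0}+\sum_{k\ge1}b_ke_{i,k}\ \Big|\ b_k\ge0,\ \sum_kb_k^3\le1\Big\}.\tag{9}$$
The function $h_i$ is convex and continuously differentiable, and $\nabla h_i(u)=\sum_{k\ge1}\exp\langle\omega_{i,k},u\rangle\,e_{i,k}$. The convex sets $K_i$ and $Q:=\{\sum b_{i,k}e_{i,k}\mid|b_{i,k}|\le1\}$ are compact, being continuous images of sets that are compact in the product topology. Both $K_i$ and $\operatorname{ran}\nabla h_i$ lie in the $\sigma$-compact set $\bigcup_nnQ$.

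**Proposition 4.3.** *The objects in (9) have the following properties.*

1. *The family $(\nabla h_i(u))_{i\in I,\,u\in H}$ is linearly independent.*
2. *For $\|u\|=1$, the functional $\langle u,\cdot\rangle$ has a unique maximizer $p_i(u)$ over $K_i$. The family $(p_i(u))_{i\in I,\,\|u\|=1}$ is linearly independent.*

*Proof.* (1): Consider a finite linear relation, and let $\alpha_j\nabla h_i(u_j)$ be its terms with a given $i$, where the $u_j$ are distinct. By Proposition 4.2,
$$\sum_j\alpha_j\exp\langle\omega,u_j\rangle=0$$
for all unit vectors $\omega$. This extends to $\|\omega\|\le1$, since we may add to $\omega$ a vector orthogonal to all $u_j$. Restrict to a line on which the functionals $\langle\cdot,u_j\rangle$ are distinct. Distinct real exponentials are linearly independent on any interval, so all $\alpha_j=0$.

(2): By density, $\langle e_{i,k},u\rangle>0$ for some $k\geq1$. The equality case of Hölder's inequality, with exponents $3$ and $3/2$, shows that the unique maximizer is
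$$p_i(u)=e_{i,0}+\gamma_i(u)\sum_{k\ge1}\langle e_{i,k},u\rangle_+^{1/2}\,e_{i,k},\qquad\text{where }\gamma_i(u)>0.$$
As before, and now using homogeneity, a linear relation yields
$$\sum_j\alpha_j\gamma_i(u_j)\langle\omega,u_j\rangle_+^{1/2}=0\quad\text{for all }\omega\in H,$$
with distinct unit vectors $u_j$. Fix $j$. Choose $\omega_0\perp u_j$ that is not orthogonal to any $u_l\ne\pm u_j$, and put $\omega=\omega_0+tu_j$ with $t\ge0$. The $j$th term is $\alpha_j\gamma_i(u_j)\sqrt t$. A term with $u_l=-u_j$ vanishes, and all other terms are smooth at $t=0$. Hence $\alpha_j=0$. ∎

**Proposition 4.4.** *Let $\dim X=\infty$, and let $\mathcal S$ be an $F_\sigma$ class.*

1. *There is an admissible tuple of proximal mappings for which a scheme $G$ is solvable if and only if $G\sim G'$ for some $G'\in\mathcal S$.*
2. *If $\mathcal S$ consists of reduced schemes, then there are projectors for which a reduced scheme $G$ is solvable if and only if $G\approx G'$ for some $G'\in\mathcal S$.*

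*Proof.* By Remark 3.5 we may take $X=H\times\mathbb R$.

(1): Put $f_i:=h_i^*\ge-h_i(0)$. Then $(\partial f_i)^{-1}=\nabla h_i$, so $\partial f_i$ is surjective. By Proposition 2.2(1), every scheme is solvable for $(f_i)$. Each solution satisfies $x_v=\nabla h_{\ell(v)}(u_v)$. Hence all states are exposed. By Proposition 4.3(1), any two solutions satisfy (a) and (b) of Proposition 4.1. So two schemes that share a state are related by $\sim$.

Take the lifts provided by Corollary 3.4. Its second part gives "only if". Its first part, together with Theorem 2.3, gives "if".

(2): Put $f_i:=\iota_{K_i}$. Since $K_i$ is compact, $\partial f_i$ is again surjective. Let $\mathbf x$ solve a reduced scheme, and let $v$ be a vertex. For some $j\ne\ell(v)$, the coefficient of $e_{j,0}$ in $u_v$ is $\sum_{\ell(w)=j}W_{vw}>0$. Thus $u_v\ne0$ and $x_v=p_{\ell(v)}(u_v/\|u_v\|)$. All states are therefore exposed. By Proposition 4.3(2), the scaled version of Proposition 4.1 applies to any two reduced schemes. We conclude as in (1). ∎

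The classification now follows.

**Theorem 4.5 (main result).** *Let $X$ be infinite-dimensional.*

1. *A class of schemes is the class of solvable schemes of some admissible tuple if and only if it is an $F_\sigma$ class invariant under lumpings. The tuple can then be chosen to consist of proximal mappings.*
2. *A class of reduced schemes is the class of solvable reduced schemes of some tuple of projectors if and only if it is an $F_\sigma$ class invariant under scaled lumpings.*

*Proof.* Necessity follows from Theorem 2.3 and Remark 2.4, and sufficiency from Proposition 4.4. ∎

In particular, even all inequivalent schemes taken together say nothing about a given one.

**Corollary 4.6.** *Let $\dim X=\infty$, and let $G$ be a scheme. There is an admissible tuple for which exactly the schemes $G'\sim G$ are solvable. There is another for which exactly these schemes are not solvable.*

*Proof.* For the first claim, apply Proposition 4.4(1) to $\{G\}$. For the second, note that $G$ has only finitely many images under lumpings. For a fixed image and a fixed map onto it, (5) with $\rho_v=1$ is a closed condition on the matrix. Hence $\{G'\mid G'\not\sim G\}$ is an $F_\sigma$ class. Proposition 4.4(1) gives a tuple for which its members are solvable and $G$ is not. By Theorem 2.3, no $G'\sim G$ is solvable. ∎

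**Remark 4.7.** Corollary 4.6 fails in every finite dimension. To see this, take $G$ with $n\ge\dim X+2$ vertices and positive entries, such that the numbers $\sum_{\ell(w)=1}W_{vw}$ ($v\in V$) are distinct. Every lumping of $G$ is then bijective, so only finitely many matrices on $V$ give equivalent schemes. But the components of a solution are affinely dependent. A row of $W$ can therefore be moved along a segment without disturbing that solution.

For schemes of bounded size, however, a Euclidean space is enough.

**Theorem 4.8.** *Let $n\ge1$ and $\dim X>4n^2$. Let $\mathcal S$ be an $F_\sigma$ class invariant under lumpings. Then there is an admissible tuple of proximal mappings for which a scheme with at most $n$ vertices is solvable if and only if it belongs to $\mathcal S$.*

*Proof.* Put $d:=4n^2$, and let $\mathcal P$ be the space of $m$-tuples of polynomials on $\mathbb R^d$ of degree at most $4n$. Call $(f_i)\in\mathcal P$ *degenerate* if, for some $1\le r\le2n$, there are distinct pairs $(i_1,z_1),\dots,(i_r,z_r)$ with $z_1,\dots,z_r$ linearly dependent, and an $r\times r$ matrix $N$ with zero row sums, such that
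$$\nabla f_{i_j}(z_j)=-\sum_kN_{jk}z_k\qquad(1\le j\le r).\tag{10}$$

For fixed pairs and fixed $N$, these are $rd$ independent linear conditions on $\mathcal P$. Indeed, the polynomial
$$\langle b,x-z_j\rangle\prod_{k\ne j,\ i_k=i_j}\|x-z_k\|^2$$
has degree less than $4n$. Its gradient is a positive multiple of $b$ at $z_j$ and vanishes at the other points with label $i_j$.

The dependent $r$-tuples form a semialgebraic set of dimension at most $(r-1)(d+1)$, and $N$ has $r(r-1)$ free entries. By the fibre dimension formula for semialgebraic sets, and since projections do not increase dimension [7], the degenerate tuples with given $r$ and labels form a set of dimension at most
$$\dim\mathcal P-rd+(r-1)(d+1)+r(r-1)=\dim\mathcal P-d+r^2-1<\dim\mathcal P.$$
Hence the nondegenerate tuples are dense in $\mathcal P$.

The Hessian of $\|x\|^2+\|x\|^{4n}$ dominates $2(1+\|x\|^{4n-2})\,\mathrm{Id}$. So all nearby polynomials of degree at most $4n$ are strongly convex, and we can choose a nondegenerate tuple of strongly convex polynomials. For this tuple every scheme is solvable, every state is exposed, and $u_v=\nabla f_{\ell(v)}(x_v)$. In particular, (b) of Proposition 4.1 holds.

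By (8), the states of two schemes with at most $n$ vertices satisfy a system (10). Nondegeneracy therefore gives (a). Now apply Corollary 3.4 to the members of $\mathcal S$ with at most $n$ vertices, and use Remark 3.5. ∎

## 5 Composition

For a *word* $w=(i_1,\dots,i_n)$ over $I$, put $T_w:=T_{i_n}\cdots T_{i_1}$. Two words are *similar* if they generate the same two-sided periodic sequence, up to a shift. Their schemes then lump onto the scheme of the shortest period. By Theorem 2.3, the set $\{w\mid\operatorname{Fix}T_w\ne\varnothing\}$ is thus closed under similarity. A word is *reduced* if its scheme is, that is, if cyclically adjacent letters differ.

**Theorem 5.1.**

1. *Every set of words closed under similarity has the form $\{w\mid\operatorname{Fix}T_w\ne\varnothing\}$, for an admissible tuple on $X$, if and only if $\dim X\ge2$.*
2. *Let $m\ge3$. Every set of reduced words closed under similarity has the form $\{w\text{ reduced}\mid\operatorname{Fix}T_w\ne\varnothing\}$, for projectors on $X$, if and only if $\dim X\ge3$.*

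*Proof.* Any set of words is countable, so it defines an $F_\sigma$ class. By Corollary 3.4 and Remark 3.5, sufficiency reduces to finding functions on $\mathbb R$, respectively indicator functions on $\mathbb R^2$, with three properties: every relevant word has a solution, all its states are exposed, and each state determines the word up to similarity.

(1) "⇐": Let $f_i(x):=\frac m2(x-i/m)^2$, whose proximal mapping is $y\mapsto(y+i)/(m+1)$. The unique solution for $w$ is
$$x_v=\sum_{k\ge0}i_{v-k}(m+1)^{-k-1}.$$
All points are exposed. A number has at most one expansion in base $m+1$ without the digit $0$, so $x_v$ determines $w$ up to similarity.

(1) "⇒": On $\mathbb R$, firmly nonexpansive mappings are nondecreasing and nonexpansive. If $T_1$ and $T_2$ have fixed points, then both map the interval between these points into itself, so $\operatorname{Fix}T_2T_1\neq\varnothing$. Hence the set of constant words does not occur when $\dim X\le1$.

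(2) "⇐": Identify $\mathbb R^2$ with $\mathbb C$. Let $K_j$ be the closed disc of small radius $r$ centred at $a_j:=\exp(2^{-j}\sqrt{-1})$. For $k\ne j$ put
$$n_{jk}:=\frac{a_k-a_j}{|a_k-a_j|},\qquad B_{jk}:=P_{K_j}(K_k),\qquad B_j:=\bigcup_{k\ne j}B_{jk}.$$
The points of $B_{jk}$ have the form $a_j+r\nu$, where $|\nu|=1$ and $\nu\to n_{jk}$ uniformly as $r\to0$. The unit direction $\delta$ of the chord between distinct unimodular numbers $\alpha,\beta$ satisfies $\delta^2=-\alpha\beta$. In particular, $n_{jk}^2=-a_ja_k$.

We claim that, for small $r$, each $P_{K_i}$ is injective on $\bigcup_{j\ne i}B_j$. Suppose not. Then, along a sequence $r\to0$ and with fixed indices, there are distinct points $a_j+r\nu\in B_{jk}$ and $a_{j'}+r\nu'\in B_{j'k'}$ on one ray from $a_i$. In the limit $n_{ij}=n_{ij'}$, so $j=j'$. The direction $\delta$ of the ray thus satisfies $\delta^2=-\nu\nu'$. In the limit,
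$$n_{ij}^2=-n_{jk}n_{jk'}.\tag{11}$$
Squaring gives $a_i^2=a_ka_{k'}$, that is, $2\cdot2^{-i}=2^{-k}+2^{-k'}$. Hence $k=k'=i$. But then (11) reads $n_{ij}^2=-n_{ij}^2$, which is absurd.

Fix such an $r$, with the discs disjoint. By Proposition 2.2(1), every reduced word has a solution. Its components satisfy $x_v\in B_{i_v}$, so they are exposed. By the claim, $x_v$ determines $x_{v-1}$, then $x_{v-2}$, and so on. It therefore determines the word up to similarity.

(2) "⇒": By Remark 3.5 it suffices to exclude $X=\mathbb R^2$. Since $m\ge3$, there are infinitely many similarity classes of reduced words. We show that projectors in the plane produce only finitely many sets of words.

Fix $J\subseteq I$, and consider the words whose set of letters is $J$. Either all of them are solvable, or, by Proposition 2.2(3), the sets $C_j$ ($j\in J$) have a common recession direction. In the second case their images along that direction are intervals $D_j\subseteq\mathbb R$. By Proposition 3.2, $w$ is solvable if and only if there are $x_v\in D_{i_v}$ with $x_v=P_{\overline{D_{i_v}}}x_{v-1}$ for all $v$. This condition is unchanged when an increasing homeomorphism of $\mathbb R$ is applied to all the intervals. Up to such homeomorphisms, there are only finitely many tuples $(D_j)_{j\in J}$. ∎

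## 6 Convex Combination

We finally let the weights vary over
$$\boxed{\Lambda:=\Big\{\lambda\in\left]0,1\right[^m\ \Big|\ \sum_i\lambda_i=1\Big\}.}\tag{12}$$
Call $\lambda$ *good* if $\sum_i\lambda_iT_i$ has a fixed point, and *bad* otherwise. For projectors, $\lambda$ is good exactly when the weighted least squares function $\sum_i\lambda_id_{C_i}^2$ has a minimizer. By Theorem 2.3, the good weights form an $F_\sigma$ set. For two projectors this set is $\varnothing$ or $\Lambda$, because all the schemes involved differ only by a scaling of rows.

**Theorem 6.1.**

1. *Every $F_\sigma$ subset of $\Lambda$ is the set of good weights of an admissible tuple on $X$ if and only if $\dim X\ge m$.*
2. *Let $m\ge3$. Every $F_\sigma$ subset of $\Lambda$ is the set of good weights of a tuple of projectors on $X$ if and only if $\dim X\ge m+1$.*

*Proof.* For sufficiency we again use Corollary 3.4 and Remark 3.5. We need functions on $\mathbb R^{m-1}$, respectively indicator functions on $\mathbb R^m$, for which every $\lambda$ has a solution, and such that in every solution $x_1$ is exposed and determines $\lambda$.

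(1) "⇐": Take affinely independent $a_1,\dots,a_m\in\mathbb R^{m-1}$, and put $f_i:=\frac12\|\cdot-a_i\|^2$. All points are exposed. The unique fixed point is $y=\sum_i\lambda_ia_i$, and $x_1=(y+a_1)/2$ determines $\lambda$.

(1) "⇒": Suppose that $\dim X\le m-1$ and that $\lambda$ is the only good weight. Since a bad weight exists, Proposition 2.2(3) provides a vector $e$. Let $y$ be a fixed point for $\lambda$, and put $u_i:=y-T_iy$. From $\sum\lambda_iu_i=0$ and $\langle e,u_i\rangle\le0$ we get $u_i\perp e$ for all $i$.

These $m$ vectors lie in a space of dimension at most $m-2$, so they are affinely dependent. Choose $\kappa\ne0$ with $\sum\kappa_i=0$ and $\sum\kappa_iu_i=0$. Then $\lambda+t\kappa$ is good for all small $t$, a contradiction.

(2) "⇐": Let $b_1,\dots,b_m$ be the standard basis of $\mathbb R^m$. Let $K_1$ be the closed unit ball, and put
$$K_2:=mb_2+\mathbb Rb_1,\qquad K_j:=\{mb_j+b_1\}\quad(j\ge3).$$
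Since $\sum\lambda_id_{K_i}^2$ is coercive, every $\lambda$ has a solution. Given a solution $\mathbf x$, set
$$y:=\sum_i\lambda_ix_i,\qquad\mu_j:=\frac{\lambda_j}{1-\lambda_1}\ \ (j\ge2),\qquad z:=\sum_{j\ge2}\mu_jx_j.$$
For $j\ge2$, the $j$th coordinate of $z$ is $m\mu_j$. These coordinates sum to $m$, so $\|z\|>1$. The vector $y-x_1=(1-\lambda_1)(z-x_1)$ is normal to $K_1$ at $x_1$. Hence $x_1=z/\|z\|$, an exposed point. Because of the coordinate sum, $x_1$ determines $z$ and thus all $\mu_j$.

Put $s:=\langle y,b_1\rangle$ and $\zeta:=\langle z,b_1\rangle$. Then $x_2=mb_2+sb_1$, and
$$\zeta=\mu_2s+1-\mu_2,\qquad s=\big(1-\lambda_1+\lambda_1/\|z\|\big)\zeta.$$
The first equation determines $s$. If $\zeta=0$, then $s=0$ and $\mu_2=1$, which is impossible for $m\ge3$. So the second equation determines $\lambda_1$, and hence $\lambda$.

(2) "⇒": Suppose that some projectors on a space of dimension at most $m$ have exactly one bad weight $\lambda$. Take such an example of least dimension. By Proposition 2.2(3), we may write $X=H\times\mathbb R$, with $(0,1)$ a common recession direction. Let $D_i$ be the image of $C_i$ in $H$, and put
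$$P_i:=P_{\overline{D_i}},\qquad u_i(y):=y-P_iy,\qquad F_\mu:=\operatorname{Fix}\sum_i\mu_iP_i\quad(\mu\in\Lambda).$$
By Proposition 3.2, $\mu$ is good if and only if some $y\in F_\mu$ has $P_iy\in D_i$ for all $i$. In particular, $F_\mu\ne\varnothing$ for $\mu\ne\lambda$. By minimality of the dimension, $F_\lambda\ne\varnothing$ as well. Proposition 2.2(2) shows that
$$y\in F_\mu\quad\Longrightarrow\quad F_\mu=\{y'\mid(\forall i)\ u_i(y')=u_i(y)\}.\tag{13}$$

Fix $y\in F_\lambda$. If the $u_i(y)$ were affinely dependent, then $y\in F_\mu$ for some $\mu\neq\lambda$. By (13) we would have $F_\mu=F_\lambda$, and $\mu$ would be bad. So the $u_i(y)$ are affinely independent. As $\dim H\le m-1$, they are the vertices of a simplex with $0$ in its interior. In particular, none of them is $0$.

Since $\lambda$ is bad, $P_jy\notin D_j$ for some $j$. Put $y_t:=y+tu_j(y)$ with $t>0$. Then $P_jy_t=P_jy$ and $u_j(y_t)=(1+t)u_j(y)$. For small $t$, the $u_i(y_t)$ are still the vertices of a simplex with $0$ in its interior. Hence $y_t\in F_\mu$ for some $\mu\in\Lambda$, and $\mu\neq\lambda$ by (13).

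If $y'\in F_\mu$, then (13) gives $y'-y_t=P_iy'-P_iy_t$ for every $i$. Thus $\langle u_i(y_t),y'-y_t\rangle\le0$ for every $i$, which forces $y'=y_t$. So $F_\mu=\{y_t\}$. Since $P_jy_t\notin D_j$, the weight $\mu$ is bad too, a contradiction. ∎

**Example 6.2.** There are three closed convex sets in $\mathbb R^4$ such that $\sum_i\lambda_id_{C_i}^2$ has a minimizer exactly when all three weights are rational. No Hilbert space contains three closed convex sets with the opposite behaviour, because $\Lambda\smallsetminus\mathbb Q^3$ is not an $F_\sigma$ set, by Baire's theorem.

## References

[1] J.-B. Baillon, P.L. Combettes and R. Cominetti, Asymptotic behavior of compositions of under-relaxed nonexpansive operators, *J. Dyn. Games* 1 (2014), 331–346; arXiv:1304.7078.

[2] H.H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, *Proc. Amer. Math. Soc.* 131 (2003), 141–146.

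[3] H.H. Bauschke, J.M. Borwein and A.S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space, *Contemp. Math.* 204 (1997), 1–38.

[4] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[5] H.H. Bauschke, V. Martín-Márquez, S.M. Moffat and X. Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular, *Fixed Point Theory Appl.* 2012:53.

[6] H.H. Bauschke and W.M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, *Found. Comput. Math.* 20 (2020), 1653–1666.

[7] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[8] H. Brezis and A. Haraux, Image d'une somme d'opérateurs monotones et applications, *Israel J. Math.* 23 (1976), 165–186.

[9] R.E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.* 3 (1977), 459–470.

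[10] W. Cheney and A.A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.* 10 (1959), 448–450.

[11] A.R. De Pierro, From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures, *Stud. Comput. Math.* 8 (2001), 187–201.

[12] J.G. Kemeny and J.L. Snell, *Finite Markov Chains*, Van Nostrand, 1960.

[13] A. Komisarski and A. Paszkiewicz, preprint on fixed points of compositions of relaxed projections (attribution and statement from memory).

[14] K.G. Larsen and A. Skou, Bisimulation through probabilistic testing, *Inform. and Comput.* 94 (1991), 1–28.

[15] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, 1998.

[16] E.W. Stark and S.A. Smolka, A complete axiom system for finite-state probabilistic processes, in *Proof, Language, and Interaction*, MIT Press, 2000.
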